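# Bayesian Trust Can Make Mechanism Design by Prediction Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

A public forecast can steer a population towards cooperation, to an extent that depends on how much it is believed. Góis et al. (2025) model this with a collective risk dilemma on a graph, where agents update their trust by Bayes' rule, and they train predictors to raise welfare. We show that no such method can have a worst-case long-run guarantee. For every rational threshold and cost-to-risk ratio in $(0,1)$, and every $\varepsilon>0$, we construct a finite network where switching between two fixed predictions can make every group succeed in every round. On the same network, every computable predictor eventually leaves all but an $\varepsilon$ fraction of the groups failing forever. This holds almost surely for randomized predictors, even those designed for this network. The construction also shows that approximating the optimal success rate is undecidable in the long run, and PSPACE-hard for a horizon or discount factor written in binary. Our examples use exactly tuned, agent-specific priors.

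## 1 INTRODUCTION

People who read a forecast of collective behaviour may change their own behaviour because of it. Such a forecast is performative (Perdomo et al., 2020), and its author has some power over which outcome takes place. When the outcome is the provision of a public good, it is natural to ask how much welfare this power can secure.

Góis et al. (2025) give a concrete model for the question. Agents on a graph play a collective risk dilemma (Milinski et al., 2008). Each agent weighs a public prediction against an internal model of its neighbours, and revises the weight by Bayes' rule. The authors show that retraining for accuracy tends to destroy cooperation on complete graphs. They then treat prediction as a mechanism, analysing welfare-maximizing policies on a three-node chain and training neural predictors on larger graphs, with full knowledge of how agents behave.

One might hope to extend these results to a general method that finds a near-optimal long-run predictor for each network. A more modest hope is that every network has a good predictor that some program can implement, even if it is hard to find. The second statement is true for partially observable Markov decision processes (Chatterjee et al., 2022). It is also true in the present model when trust is frozen. We show that both statements fail once trust is updated. For all rational thresholds and cost-to-risk ratios in $(0,1)$, our contributions are the following:

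- We show that agents with suitably chosen priors can run an arbitrary program, whose memory is stored in ratios of their trust. If the program halts, cooperation collapses permanently, whatever is predicted.
- We construct a finite network where full success can be sustained forever with nearly accurate predictions, but where every computable predictor ends with at most an $\varepsilon$ fraction of successful groups.
- We show that it is undecidable whether the optimal long-run success rate is $1$ or at most $\varepsilon$. This holds on a fixed graph, with one agent's initial trust as the only input.
- We show that finite horizons and discounting restore computability, but that the same gap is PSPACE-hard to detect when the horizon or discount factor is written in binary.

These are worst-case results. They use the freedom, present in the original model, to give different agents different internal models and initial trust. They do not cover the uniform choice made in the experiments of Góis et al. (2025).

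## 2 A MODEL FOR STEERING COLLECTIVE ACTION

We recall the model of Góis et al. (2025). There are $N$ agents, who form the vertex set $V$ of a simple undirected graph. Agent $i$ has neighbourhood $\mathcal N(i)$, degree $d_i$ and group $\mathcal N(i)\cup\{i\}$. In each round it cooperates ($y_i=1$) or defects ($y_i=0$).

**Definition 2.1.** (Success and payoff) Given a threshold $T$, the group of $i$ *succeeds* if it contains at least $T(d_i+1)$ cooperators. Agent $i$ receives $B$ if its group succeeds and $(1-r)B$ otherwise, and it pays $cB$ if it cooperates. We write $\mathrm{Succ}(y)$ for the fraction of successful groups, and $\rho=c/r$.

An agent of degree $d$ is pivotal when exactly
$$p(d)=\lceil T(d+1)\rceil-1$$
of its neighbours cooperate. Throughout, $T$, $\rho$ and $\varepsilon$ are fixed rational numbers in $(0,1)$.

### 2.1 Agent Model

For a vector $\theta$ of cooperation probabilities, let $g_i(\theta)$ be the probability that $i$ is pivotal when its neighbours act independently according to $\theta$. Let
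$$\mathcal L_i(\theta,y)=\prod_{j\in\mathcal N(i)}\theta_j^{y_j}(1-\theta_j)^{1-y_j}.$$
Agent $i$ has an internal model $\alpha_i=(\alpha_{i,j})_{j\in\mathcal N(i)}$ and an initial trust $\tau_{0,i}$. In round $t=1,2,\dots$ the predictor announces $\hat y_t\in[0,1]^V$. Agent $i$ cooperates exactly when
$$\tau_{t-1,i}\,g_i(\hat y_t)+(1-\tau_{t-1,i})\,g_i(\alpha_i)>\rho,$$
and then updates its trust by Bayes' rule. In terms of the odds $w=\tau/(1-\tau)$, the two rules are
$$y_{t,i}=1\iff w_{t-1,i}\,\big(g_i(\hat y_t)-\rho\big)>\rho-g_i(\alpha_i),\tag{1}$$
$$w_{t,i}=w_{t-1,i}\,\frac{\mathcal L_i(\hat y_t,y_t)}{\mathcal L_i(\alpha_i,y_t)}.\tag{2}$$

An *instance* is a graph together with rational values $\alpha_{i,j},\tau_{0,i}\in(0,1)$. In particular, no agent starts with blind trust or complete distrust.

We call $i$ a *pessimist* if $g_i(\alpha_i)<\rho$, meaning that it would defect without a predictor. For a pessimist we define the *normalized trust* $v_{t,i}=w_{t,i}/(\rho-g_i(\alpha_i))$. Rule (1) becomes
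$$y_{t,i}=1\iff v_{t-1,i}\,\big(g_i(\hat y_t)-\rho\big)>1.\tag{3}$$

### 2.2 Predictors and Outcomes

**Definition 2.2.** (Computable predictor) A *computable predictor* is an algorithm that reads the history and outputs the next prediction as a vector of exactly represented real algebraic numbers. It may use fair random bits, provided that it almost surely answers in every round. It may depend arbitrarily on the instance, and its time and memory are unrestricted.

Floating-point numbers are rational. The definition therefore includes any neural predictor with its training procedure, including training on simulated copies of the population.

**Definition 2.3.** (Good rounds and collapse) Round $t$ is *good* if all groups succeed, at most $(T+\varepsilon)N$ agents cooperate, and $|\hat y_{t,i}-y_{t,i}|\le\varepsilon$ for all but at most $\varepsilon N$ agents. A play *collapses* if $\mathrm{Succ}(y_t)\le\varepsilon$ for all sufficiently large $t$.

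Welfare per agent is at least $(1-cT-\varepsilon)B$ in a good round, and at most $(1-r+\varepsilon)B$ after a collapse. For $r<1$, the ratio of these bounds tends to $(1-cT)/(1-r)$ as $\varepsilon\to0$. This is the price of anarchy that Góis et al. (2025) compute for large complete graphs.

## 3 TRUST DYNAMICS AS COMPUTATION

Trust seems an unreliable place to store information, since the predictor moves it with continuous controls. We first identify a quantity that depends on actions alone, and then use it as memory.

### 3.1 Relative Trust

**Proposition 3.1.** (Relative trust depends only on actions) If $\mathcal N(i)\supseteq\mathcal N(j)$, then under any sequence of predictions
$$\frac{w_{t,i}}{w_{0,i}}\le\frac{w_{t,j}}{w_{0,j}}\prod_{t'=1}^{t}\frac{\mathcal L_j(\alpha_j,y_{t'})}{\mathcal L_i(\alpha_i,y_{t'})},$$
with equality if $\mathcal N(i)=\mathcal N(j)$.

*Proof.* Every factor of a likelihood is at most $1$, so $\mathcal L_i(\hat y,y)\le\mathcal L_j(\hat y,y)$, with equality for equal neighbourhoods. Now iterate (2). ∎

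For two agents with the same neighbours, the logarithm of each factor in this product is an affine function of the actions. Their relative trust thus keeps an exact running sum. If both are pessimists and only one cooperates, rule (3) reveals which has the higher normalized trust. The population can therefore add and compare.

### 3.2 Register Systems

**Definition 3.2.** (Register system) A *register system* with $m\ge1$ registers consists of a matrix $A\in\mathbb Z^{m\times m}$ with zero diagonal and vectors $b,f,n_0\in\mathbb Z^m$. On input bits $\beta_1,\beta_2,\dots$ it evolves by
$$s_{t,k}=\mathbf 1[n_{t-1,k}\ge1],\qquad n_t=n_{t-1}+As_t+b\beta_t+f.$$
It *stops* in the first round $t$ with $s_{t,1}=1$.

A *counter program* is a finite program acting on non-negative integer counters. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if not, or reads a bit and branches on it. There is a single halting instruction. Counter programs can simulate Turing machines (Minsky, 1967).

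**Proposition 3.3.** (Register systems run programs) A counter program can be converted in polynomial time into a register system that executes its $n$-th step in rounds $2n-1$ and $2n$, using $\beta_{2n-1}$ if that step reads a bit. The system stops in round $2n+1$ if the program halts after $n$ steps, and never stops otherwise. Each initial counter value is one entry of $n_0$. All other entries of $A,b,f,n_0$ lie in $\{-1,0,1\}$ and do not depend on these values. (Proof in Appendix A.)

### 3.3 Simulation Against an Arbitrary Predictor

It is not enough for the population to run the system under one convenient sequence of predictions. The predictor must also be unable to gain in the long run by corrupting the computation.

**Theorem 3.4.** (Simulation) From any register system one can compute an instance on a connected graph, an agent $\iota$, and two rational predictions $\hat y^0,\hat y^1\in(0,1)^V$ with the following properties.

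1. If the system never stops on input $(\beta_t)$, then the predictions $\hat y_t=\hat y^{\beta_t}$ make every round good.
2. Take any sequence of predictions in $[0,1]^V$. If the system stops in round $t_0$ on the input $\beta_t=y_{t,\iota}$, then $\mathrm{Succ}(y_t)\le\varepsilon$ for every $t>2t_0$.
3. Each entry of $n_0$ affects only the initial trust of one agent. If all entries of $A,b,f,n_0$ lie in $\{-1,0,1\}$, the construction takes time polynomial in $m$.

(Proof in Appendices B–D.)

The construction has three parts.

*Registers.* Register $k$ consists of three pessimists $\ell_k,h_k,a_k$ with the same neighbours. Their normalized trusts are always in the proportion $1:2:2^{n}$, where $n$ is the stored value. If $h_k$ cooperates and $\ell_k$ defects, then $a_k$ must play $\mathbf 1[n\ge1]$.

*An alarm.* An additional register starts at $1$. It decreases whenever some pair $(h_k,\ell_k)$ fails to play $(1,0)$ or the system stops, and no outcome can increase it. Once it drops, its agents $(a_0,\ell_0)$ can never again play $(1,0)$.

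*A gate.* Almost all groups need cooperators from both of two classes, $P$ and $O$. Agents in $P$ cooperate only if they trust the predictor enough. Agents in $O$ cooperate when they distrust it, and their neighbourhoods are so varied that no prediction convinces many of them that they are pivotal. After the alarm drops, Proposition 3.1 implies that any predictor trusted by $P$ is trusted far more by $O$. One of the two classes is then always lost.

## 4 LIMITS OF LEARNED PREDICTORS

Our main example runs a program that asks the predictor for the bits of an uncomputable sequence, and halts when it detects a wrong answer. The results of this section are proved in Appendix E.

**Theorem 4.1.** (No computable predictor sustains cooperation) For all rational $T,\rho,\varepsilon\in(0,1)$ there is an instance on a finite connected graph such that:

1. some sequence of predictions, taking only two values, makes every round good;
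2. under every computable predictor, the play collapses with probability $1$.

The best long-run success rate is thus $1$, while the best computable one is at most $\varepsilon$. This is not caused by a conflict between accuracy and welfare, since good rounds are nearly perfect in accuracy as well.

Góis et al. (2025, Propositions 3.2 and 3.3) give sufficient conditions and a necessary condition for full success under blind trust. With dynamic trust, no decidable condition characterizes when full success can be sustained.

**Theorem 4.2.** (Undecidability on a fixed graph) For all rational $T,\rho,\varepsilon\in(0,1)$ there are a prediction $\hat y$ and a computable sequence of instances $I_0,I_1,\dots$, differing only in the initial trust of one agent, such that each $I_n$ satisfies one of the following:

1. announcing $\hat y$ in every round makes every round good;
2. every sequence of predictions leads to collapse.

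No algorithm decides from $n$ which case holds. Moreover, no computable function of $n$ bounds, in the second case, the last round of full success under the constant prediction $\hat y$.

Góis et al. (2025) optimize either over a finite horizon or with discounting. The corresponding optimal success rates are
$$\mathrm{OPT}_R=\sup\frac1R\sum_{t=1}^R\mathrm{Succ}(y_t),\qquad \mathrm{OPT}_\gamma=\sup\,(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathrm{Succ}(y_t),$$
where the suprema range over all sequences of predictions.

**Theorem 4.3.** (Finite horizons and discounting) Fix rational $T,\rho,\varepsilon\in(0,1)$.

1. Given an instance and $R$, one can compute predictions attaining $\mathrm{OPT}_R$. Given a rational $\gamma\in(0,1)$, one can compute predictions attaining $\mathrm{OPT}_\gamma$ up to any prescribed positive error.
2. If $R$ is written in binary, it is PSPACE-hard to distinguish $\mathrm{OPT}_R=1$ from $\mathrm{OPT}_R\le\varepsilon$. The same holds for $\mathrm{OPT}_\gamma$ when $\gamma$ is given as a ratio of binary integers.

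## 5 RELATED WORK

The model is due to Góis et al. (2025), who introduced Bayesian trust into performative prediction on games. Stateful performativity was formulated by Brown et al. (2022). Farina and Perdomo (2026) obtain performative stability from online learning, including in stateful settings. Their guarantee concerns the incentive to retrain, whereas our bounds concern the welfare that predictions induce.

The closest hardness results that we know are for stateless problems. Hardt et al. (2016) prove NP-hardness for strategic classification. Anagnostides et al. (2026) show that computing a performatively stable point is PPAD-complete, and that computing a strategic local optimum is PLS-hard. These results limit how fast a good predictor can be found. Theorem 4.1 gives an instance where no good computable predictor exists, and we know of no earlier result of this kind in performative prediction. In social learning, Hązła et al. (2019) show that fully Bayesian reasoning on networks is PSPACE-hard. There the difficulty lies in each agent's inference, while here each agent only compares two product distributions.

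For partially observable Markov decision processes, approximating the long-run value is undecidable (Madani et al., 2003). Nevertheless, each such process has near-optimal finite-memory strategies for the expected lower limit of average rewards (Chatterjee et al., 2022). Theorem 4.2 is an analogue of the first result, and Theorem 4.1 shows that the second has no analogue here.

In repeated games, a computable strategy may have no computable best response (Knoblauch, 1994; Nachbar and Zame, 1996; Dargaj and Simonsen, 2020). We borrow from this literature the idea of testing a player on an uncomputable task and punishing detected errors. Our treatment of randomization is the classical majority argument of computability theory (Jockusch and Soare, 1972). In the repeated-game results, the opponent may be any program. Our contribution is to obtain both the test and the punishment from finitely many myopic agents following (1) and (2). Andrade et al. (2023) show that replicator dynamics in games can simulate Turing machines. Our simulation must in addition withstand a controller with continuous inputs.

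## 6 DISCUSSION

The obstruction comes from the updating of trust. If trust is frozen, every round is the same problem, and Theorem 4.3 with $R=1$ gives an optimal constant prediction. Nor is missing information to blame, since our predictors know every parameter.

Our instances are large and engineered. Their parameters satisfy exact algebraic relations, and some are extremely close to $0$ or $1$. The time of collapse in Theorem 4.1 depends on the predictor and may be very long. The results therefore do not say that learned predictors fail on typical networks. They say that a general guarantee needs a further assumption, such as a limited horizon or a restriction on graphs or beliefs.

Two such restrictions seem worth studying. Our registers rely on agents who observe the same neighbours but hold different internal models. We do not know whether near-optimal computable predictors always exist when all agents share one internal model, or when the parameters are randomly perturbed.

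## 7 CONCLUSION

We have shown that Bayesian trust lets a finite population carry out an arbitrary computation, on which its cooperation depends. In the worst case, prediction can sustain full success while no computable predictor sustains more than an arbitrarily small fraction of it. Finite horizons and discounting make the design problem computable, although it remains PSPACE-hard to approximate when they are specified in binary.

---

# Supplementary Materials

## A COUNTER PROGRAMS AS REGISTER SYSTEMS

We prove Proposition 3.3. At first we allow a register to read its own signal, and we omit the index $t$.

View the program as a directed multigraph on its instructions. Each counter $j$ gets a register holding its value, so $s_j$ indicates that the counter is positive. Each edge $e$ has a source instruction $\mathrm{src}(e)$ and a guard $G_e\in\{1,\ s_j,\ 1-s_j,\ \beta,\ 1-\beta\}$. At a non-halting instruction, exactly one outgoing guard equals $1$.

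Give each instruction $q$ a register, with initial value $1$ for the starting instruction and $0$ for the others. Give each edge $e$ two registers $e$ and $e^+$, with initial values $0$ and $1$. The increments are as follows.

| Register | Increment |
|---|---|
| counter $j$ | $\sum_{e\text{ increments }j}s_e-\sum_{e\text{ decrements }j}s_e$ |
| instruction $q$ | $\sum_{e\text{ enters }q}s_e-s_q$ |
| both $e$ and $e^+$ | $s_{\mathrm{src}(e)}+G_e-s_e-s_{e^+}$ |

We always have $n_{e^+}=n_e+1$. If $n_e\in\{-1,0,1\}$, then $s_e+s_{e^+}=n_e+1$. The next value of $n_e$ is therefore $s_{\mathrm{src}(e)}+G_e-1$, which again lies in $\{-1,0,1\}$. So $s_e=1$ exactly when, in the previous round, the source of $e$ was active and its guard held. Similarly, if $n_q\in\{0,1\}$, its next value is the number of active edges entering $q$.

By induction, until the program halts, round $2n-1$ has exactly one active instruction, the one executed at step $n$, and no active edge. Round $2n$ has no active instruction and exactly one active edge, the one taken at that step. The counters are updated at the end of round $2n$. We let register $1$ be that of the halting instruction.

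It remains to clear the diagonal. For each register $k$ that reads its own signal, add a copy $k'$ with the same initial value and the same increment. Then replace $s_k$ by $s_{k'}$ in the increment of $k$ only. The two registers remain equal, and neither reads itself. Counter registers are not copied. ∎

## B CONSTRUCTION OF THE NETWORK

Fix a register system $(A,b,f,n_0)$. We will use that
$$0\le p(d)\le d,\qquad p(d)-Td\in[T-1,T),\qquad 0\le p(d')-p(d)\le d'-d\quad(d'\ge d).\tag{4}$$

### B.1 The Graph

Choose positive integers $\mu,\nu$ such that $\phi=\mu/(2\mu+\nu)$ satisfies $\phi<T<2\phi$. Any rational number in $(T/2,\min\{T,1/2\})$ has this form. Put
$$\delta=\tfrac13\min\{T-\phi,\ 2\phi-T\},\qquad T'=\min\{T,1-T\},$$
and choose an integer $\omega$ with $2\lceil1/T'\rceil/(\rho\sqrt\omega)\le\delta$.

The vertex set is a disjoint union $V=C\cup U$. The *core* $C$ consists of:

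- triples $Q_k=\{a_k,h_k,\ell_k\}$ for $k=0,\dots,m$, where $Q_0$ is the alarm;
- an input agent $\iota$ and a switch $\sigma$;
- a set $\Omega$ of $\omega+3m$ agents, with a fixed subset $\Omega'$ of size $\omega$;
- the gate $\Gamma=P\cup O\cup Z$.

The set $P$ has $\mu K2^\omega$ agents. For each $S\subseteq\Omega'$, the set $O$ has $\mu K$ agents with label $S$, and $Z$ has $\nu K$ agents with label $S$. Thus $|P|=|O|=\phi|\Gamma|$. We let $K$ be the least positive integer such that
$$|C\setminus\Gamma|+1\le\delta|\Gamma|.\tag{5}$$

The set $U$ is independent, and each of its agents is adjacent to all of $C$. The edges inside the core are as follows.

| Agent | Neighbours in $C$ |
|---|---|
| in $Q_k$, $k\ge1$ | all $Q_{k'}$ with $0\le k'\le m$, $k'\ne k$, and $\iota$ |
| in $Q_0$ | $Q_1,\dots,Q_m$, $P$, $O$ |
| $\iota$ | $Q_1,\dots,Q_m$, $\sigma$ |
| $\sigma$ | $\iota$ |
| in $P$ | $Q_0$, $\Omega$ |
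| in $O$, with label $S$ | $Q_0$, $S$ |
| in $Z$, with label $S$ | $S$ |
| $j\in\Omega$ | $P$, and the agents of $O\cup Z$ whose label contains $j$ |

Take $|U|$ to be a multiple of $|C|$, by a factor depending only on $T,\rho,\varepsilon$, large enough that
$$|U|>3+\rho^{-2},\qquad \lceil TN\rceil\le|U|-2,\qquad 2|C|+2\le\varepsilon N,\tag{6}$$
and that $1\le p(d)\le d-1$ for all $d\ge|U|$. Split $U=U_1\cup U_0$ with $|U_1|=\lceil TN\rceil$. Fix $u^*\in U_1$ and distinct $u',u''\in U_0$.

### B.2 Increments and Constants

Set $n_{0,0}=1$ for the alarm, and define the following functions of an action profile:
$$\Delta_k(y)=\sum_{k'=1}^mA_{kk'}\,y_{a_{k'}}+b_k\,y_\iota+f_k\quad(1\le k\le m),$$
$$\Delta_0(y)=\sum_{k=1}^m\big(y_{h_k}-y_{\ell_k}-1\big)-y_{a_1}.$$
Write $\Delta_k(y)=\lambda_k+\sum_{j\in J_k}\lambda_{k,j}\,y_j$, where $J_k$ is the set of agents with non-zero coefficient. Then $J_k\subseteq Q_1\cup\dots\cup Q_m\cup\{\iota\}$. Since $A$ has zero diagonal, every agent of $J_k$ is adjacent to $Q_k$.

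Define, in this order,
$$\zeta=\frac{\varepsilon\min\{\rho,1-\rho\}}{2N},\qquad D_{k,j}=1-\zeta+\zeta2^{-\lambda_{k,j}},\qquad \kappa_k=\frac{2^{\lambda_k}}{\prod_{j\in J_k}D_{k,j}},$$
$$q_k=\frac{\kappa_k+1}{\kappa_k^2+\kappa_k+1},\qquad q'_k=\frac1{\kappa_k^2+\kappa_k+1},$$
$$\xi=\min\Big\{\zeta^N,\ 2^{-N}\min_kq_k(1-q_k)\Big\},\qquad \chi=(\xi/2)^N,\qquad \eta=\frac{\rho(1-\rho)\chi^2}{16}.$$
Then $q_k,q_k'\in(0,1)$ and $0<\eta\le\xi\le\zeta<1/2$. A direct computation gives
$$q_k(1-q_k)=\kappa_k\,q'_k(1-q'_k).\tag{7}$$

We need two facts about pivotal probabilities.

**(F1)** Suppose that $\theta$ is entrywise within $\zeta$ of a binary vector on $\mathcal N(i)$. If that vector has exactly $p(d_i)$ ones, then $g_i(\theta)\ge(1+\rho)/2$. Otherwise $g_i(\theta)\le\rho/2$. Indeed, the binary vector is realized with probability at least $1-N\zeta$.

**(F2)** If at least $|U|-3$ entries of $\theta$ on $\mathcal N(i)$ equal $1/2$, then $g_i(\theta)<\rho$. To see this, condition on the other neighbours and use $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$ together with (6).

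### B.3 The Two Predictions

The agents of $Q_1,\dots,Q_m$ and $\iota$ all have degree $d_*=|U|+3m+1$. The agents of $Q_0$ have degree $d_Q=d_*+|P|+|O|-1$, and those of $P$ have degree $d_P=d_*+\omega+2$. Choose $z\in\{0,1\}^V$ whose ones are exactly:

- $p(d_*)$ agents of $U_1\setminus\{u^*\}$;
- $p(d_Q)-p(d_*)$ agents of $P\cup O$;
- $p(d_P)-p(d_*)$ agents of $\Omega$.

This is possible by (4) and because $p(d_*)\le\lceil TN\rceil-1$. By the table, each agent $i\in Q_0\cup\dots\cup Q_m\cup P\cup\{\iota\}$ has exactly $p(d_i)$ neighbours $j$ with $z_j=1$.

Let $\hat y^1_j=1-\zeta$ if $z_j=1$ and $\hat y^1_j=\zeta$ if $z_j=0$, except that
$$\hat y^1_{h_0}=\hat y^1_{u^*}=\xi.$$
Let $\hat y^0$ agree with $\hat y^1$, except that $\hat y^0_\sigma=1-\zeta$. The only core neighbour of $\sigma$ is $\iota$, so (F1) gives
$$g_i(\hat y^0)=g_i(\hat y^1)\ge\tfrac{1+\rho}2\quad(i\in Q_0\cup\dots\cup Q_m\cup P),\qquad g_\iota(\hat y^1)\ge\tfrac{1+\rho}2,\qquad g_\iota(\hat y^0)\le\tfrac\rho2.\tag{8}$$

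Finally, let
$$\Lambda=\prod_{j\in U_1}\hat y^1_j\prod_{j\in U_0}(1-\hat y^1_j),\qquad \psi_k=\frac{2^{|U|-3}\Lambda}{q_k(1-q_k)}.$$
Since $0<\Lambda\le\xi$, the choice of $\xi$ ensures $\psi_k\in(0,1)$.

### B.4 Internal Models and Initial Trust

We specify initial trust through $w_0$, or through $v_0$ for pessimists. A positive rational value of either determines a rational $\tau_0\in(0,1)$. To *soften* a binary vector means to replace $0$ by $\zeta$ and $1$ by $1-\zeta$.

**The triples.** For $0\le k\le m$, the internal models are the following.

| Neighbour $j$ | $\alpha_{\ell_k,j}=\alpha_{h_k,j}$ | $\alpha_{a_k,j}$ |
|---|---|---|
| $j\in J_k$ | $\hat y^1_j=\zeta$ | $\zeta2^{-\lambda_{k,j}}/D_{k,j}$ |
| other $j\in C$ | $\hat y^1_j$ | $\hat y^1_j$ |
| $u'$ | $q_k$ | $q'_k$ |
| $u''$ | $1-q_k$ | $1-q'_k$ |
| $u^*$ | $\psi_k$ | $\psi_k$ |
| other $j\in U$ | $1/2$ | $1/2$ |

All three agents are pessimists by (F2). Set
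$$v_{0,\ell_k}=\frac{2/3}{g_{\ell_k}(\hat y^1)-\rho},\qquad v_{0,h_k}=2v_{0,\ell_k},\qquad v_{0,a_k}=2^{n_{0,k}}v_{0,\ell_k}.$$

**The agents of $P\cup\{\iota\}$.** Set $\alpha_{i,u^*}=\xi^N$, and $\alpha_{i,j}=1/2$ for all other neighbours. These agents are pessimists by (F2). Set $v_{0,i}=4/(1-\rho)$.

**The agents of $U_1\cup O$.** Let $\alpha_i$ be a softened binary vector with exactly $p(d_i)$ ones. For $i\in O$, choose the binary vector to have $1$ at $a_0$ and $0$ at $\ell_0$, and change these two entries of $\alpha_i$ to
$$\alpha_{i,a_0}=1-\eta,\qquad\alpha_{i,\ell_0}=\eta.$$
Set $w_{0,i}=(1-\rho)/2$. By (F1), the right side of (1) is at most $-(1-\rho)/2$. The left side is at least $-\rho\,w_{t-1,i}$. Hence these agents cooperate whenever $w_{t-1,i}\le w_{0,i}$.

**The agents of $U_0$.** They all use the same softened binary vector, whose number of ones differs from $p(|C|)$. Set $w_{0,i}=\rho/2$. By (F1), the right side of (1) is at least $\rho/2$. Hence these agents defect whenever $w_{t-1,i}\le w_{0,i}$.

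**The agents of $Z\cup\Omega\cup\{\sigma\}$.** All entries of $\alpha_i$ are $1/2$, and $\tau_{0,i}=1/2$. They are pessimists by (F2).

This completes the construction. The entry $n_{0,k}$ appears only in the initial trust of $a_k$. For fixed $T,\rho,\varepsilon$ we have $N=O(m)$. When the entries of the system lie in $\{-1,0,1\}$, every number above has polynomially many bits, and each $g_i$ is computed by the usual recursion over neighbours. This proves part 3 of Theorem 3.4.

### B.5 The Registers Are Exact

For any play, let $\tilde n_{t,k}=n_{0,k}+\sum_{t'=1}^t\Delta_k(y_{t'})$, which is an integer.

**Lemma B.1.** (Exact registers) Under any sequence of predictions, for all $t\ge0$ and $0\le k\le m$,
$$v_{t,h_k}=2v_{t,\ell_k},\qquad v_{t,a_k}=2^{\tilde n_{t,k}}\,v_{t,\ell_k}.$$
Consequently, $y_{t+1,a_k}\ge y_{t+1,h_k}$ if $\tilde n_{t,k}\ge1$, and $y_{t+1,a_k}\le y_{t+1,\ell_k}$ if $\tilde n_{t,k}\le0$.

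*Proof.* The agents $u'$ and $u''$ have the same neighbours, internal model and initial trust. They therefore take the same action in every round.

Consider $\mathcal L_{\ell_k}(\alpha_{\ell_k},y)/\mathcal L_{a_k}(\alpha_{a_k},y)$ for a profile with $y_{u'}=y_{u''}$. Each $j\in J_k$ contributes the factor $D_{k,j}2^{\lambda_{k,j}y_j}$. By (7), the pair $u',u''$ contributes $\kappa_k$, whichever action they share. All other neighbours contribute $1$. The ratio is thus $2^{\Delta_k(y)}$.

The three agents of $Q_k$ have the same neighbours, and $h_k$ and $\ell_k$ have the same internal model. Both identities now follow from Proposition 3.1. The three agents also have the same value of $g_i(\hat y_{t+1})$. By (3), if one of them cooperates, so does any other whose normalized trust is at least as large. ∎

## C FULL SUCCESS WHILE THE SYSTEM RUNS

We prove part 1 of Theorem 3.4. Suppose that the system never stops on $(\beta_t)$, and announce $\hat y_t=\hat y^{\beta_t}$. We show by induction that for all $t\ge0$:

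- (a) $w_{t,i}\le w_{0,i}$ for $i\in U\cup O$;
- (b) $w_{t,i}\ge w_{0,i}$ for $i\in P\cup\{\iota\}$;
- (c) $w_{t,\ell_k}=w_{0,\ell_k}$ for $0\le k\le m$;
- (d) $\tilde n_{t,0}=1$, and $\tilde n_{t,k}=n_{t,k}$ for $k\ge1$.

These hold for $t=0$. Assume them for $t-1$.

*Actions in round $t$.* By (a), the agents of $U_1\cup O$ cooperate and those of $U_0$ defect. By (b), (3) and (8), the agents of $P$ cooperate and $y_{t,\iota}=\beta_t$. By (c) and Lemma B.1, the quantity compared with $1$ in (3) equals
$$\tfrac23\ \text{ for }\ell_k,\qquad \tfrac43\ \text{ for }h_k,\qquad \tfrac23\cdot2^{\tilde n_{t-1,k}}\ \text{ for }a_k.$$
So every $\ell_k$ defects and every $h_k$ cooperates. By (d), $a_0$ cooperates and $y_{t,a_k}=s_{t,k}$ for $k\ge1$.

*Update of (a).* Each $i\in U\cup O$ is adjacent to the cooperator $h_0$, so $\mathcal L_i(\hat y_t,y_t)\le\xi\le\zeta^N$. Since $(a_0,\ell_0)$ played $(1,0)$, every factor of $\mathcal L_i(\alpha_i,y_t)$ is at least $\zeta$. Hence the trust of $i$ does not increase.

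*Update of (b).* For $i\in P\cup\{\iota\}$, every factor of $\mathcal L_i(\hat y_t,y_t)$ is at least $\xi$. Since $u^*$ cooperated, $\mathcal L_i(\alpha_i,y_t)\le\xi^N$. Hence the trust of $i$ does not decrease.

*Update of (c).* The internal model of $\ell_k$ agrees with the prediction on its core neighbours. On $U$, it gives the observed actions probability $\psi_k\,q_k(1-q_k)\,2^{-(|U|-3)}=\Lambda$, as does the prediction. Hence its trust is unchanged.

*Update of (d).* For $k\ge1$, the actions above give $\Delta_k(y_t)=n_{t,k}-n_{t-1,k}$. Also $\Delta_0(y_t)=-s_{t,1}=0$, because the system does not stop. This completes the induction.

It remains to check that each round is good. The group of a core agent has at most $N$ members and contains $U_1$, so it succeeds. The group of an agent in $U$ has $|C|+1\le(1+\delta)|\Gamma|$ members by (5). It contains at least
$$|P|+|O|=2\phi|\Gamma|\ge(T+3\delta)|\Gamma|\ge T(1+\delta)|\Gamma|$$
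cooperators, so it succeeds too.

By (6), at most $\lceil TN\rceil+|C|\le(T+\varepsilon)N$ agents cooperate. The prediction is within $\zeta\le\varepsilon$ of the action for all agents of $U$ except $\lceil TN\rceil-p(d_*)\le|C|+2$ of them. Counting the whole core as wrong gives at most $2|C|+2\le\varepsilon N$ exceptions. ∎

## D COLLAPSE AFTER THE SYSTEM STOPS

We prove part 2 of Theorem 3.4. Fix any sequence of predictions, and suppose that the system stops in round $t_0$ on the input $\beta_t=y_{t,\iota}$.

**Lemma D.1.** (The alarm is permanent) For every $t>t_0$, we have $(y_{t,a_0},y_{t,\ell_0})\ne(1,0)$.

*Proof.* For every profile, $\Delta_0(y)\le0$. Equality holds only if $y_{a_1}=0$ and $(y_{h_k},y_{\ell_k})=(1,0)$ for all $k\ge1$.

Suppose that $\Delta_0(y_t)=0$ for all $t\le t_0$. Lemma B.1 then gives $y_{t,a_k}=\mathbf 1[\tilde n_{t-1,k}\ge1]$ for all $k\ge1$ in these rounds. By induction on $t\le t_0$, we get $y_{t,a_k}=s_{t,k}$ and $\tilde n_{t,k}=n_{t,k}$. In particular $y_{t_0,a_1}=s_{t_0,1}=1$, which contradicts $\Delta_0(y_{t_0})=0$.

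So $\Delta_0(y_t)\le-1$ for some $t\le t_0$, and $\tilde n_{t,0}\le0$ for all $t\ge t_0$. By Lemma B.1, $y_{t,a_0}\le y_{t,\ell_0}$ for all $t>t_0$. ∎

**Lemma D.2.** (Trust from $P$ forces trust from $O$) Let $t\ge2t_0$. If some $i\in P$ cooperates in round $t+1$, then $w_{t,o}>2/\rho$ for every $o\in O$.

*Proof.* We have $\mathcal N(i)\supseteq\mathcal N(o)$. For every profile, $\mathcal L_i(\alpha_i,y)\ge\chi$ and $\mathcal L_o(\alpha_o,y)\le1$. By Lemma D.1, $\mathcal L_o(\alpha_o,y_{t'})\le\eta$ for $t'>t_0$. Proposition 3.1 gives
$$\frac{w_{t,i}}{w_{0,i}}\le\frac{w_{t,o}}{w_{0,o}}\,\chi^{-t}\eta^{t-t_0}\le\frac{w_{t,o}}{w_{0,o}}\Big(\frac\eta{\chi^2}\Big)^{t-t_0}\le\frac{w_{t,o}}{w_{0,o}}\cdot\frac{\rho(1-\rho)}{16},$$
where we used $t\le2(t-t_0)$ and $t-t_0\ge1$.

If $i$ cooperates, then (3) forces $v_{t,i}>1/(1-\rho)=v_{0,i}/4$, so the left side exceeds $1/4$. Substituting $w_{0,o}=(1-\rho)/2$ yields $w_{t,o}>2/\rho$. ∎

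The next lemma uses the Littlewood–Offord inequality of Erdős (1945). It states that if $x_1,\dots,x_\omega$ have absolute value at least $a>0$, then at most $\binom{\omega}{\lfloor\omega/2\rfloor}\le2^\omega/\sqrt\omega$ index sets $S$ have $\sum_{j\in S}x_j$ in a given half-open interval of length $a$.

**Lemma D.3.** (Few labels can be pivotal) For every prediction $\hat y$, at most $\delta|O|$ agents of $O$ and at most $\delta|Z|$ agents of $Z$ satisfy $g_i(\hat y)>\rho/2$.

*Proof.* An agent with label $S$ has neighbourhood $W\cup S$, where $W=Q_0\cup U$ for the class $O$ and $W=U$ for the class $Z$. Fix one class. Draw $S\subseteq\Omega'$ uniformly, and independently draw $X_j\sim\mathrm{Bernoulli}(\hat y_j)$ for all $j$. The average of $g_i(\hat y)$ over the class is
$$\mathbb P\Big(\sum_{j\in W\cup S}X_j=p(|W|+|S|)\Big).$$

Condition on $X$. By (4), the event requires $\sum_{j\in S}(X_j-T)$ to lie in a half-open interval of length $1$ that does not depend on $S$. Every term has absolute value at least $T'$. Cover the interval by $\lceil1/T'\rceil$ half-open intervals of length $T'$. Erdős's inequality bounds the probability by $\lceil1/T'\rceil/\sqrt\omega\le\delta\rho/2$. Markov's inequality gives the claim. ∎

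Now take $t\ge2t_0$ and consider round $t+1$. The agents of $Z$ are pessimists, so they cooperate only if $g_i(\hat y_{t+1})>\rho$. By Lemma D.3, at most $\delta|Z|$ of them do.

If no agent of $P$ cooperates, then $\Gamma$ contains at most $|O|+\delta|Z|\le(\phi+\delta)|\Gamma|$ cooperators.

Otherwise, $w_{t,o}>2/\rho$ for all $o\in O$ by Lemma D.2. The right side of (1) exceeds $-1$, so $o$ cooperates only if
$$g_o(\hat y_{t+1})>\rho-1/w_{t,o}>\rho/2.$$
By Lemma D.3, $\Gamma$ then contains at most $|P|+\delta|O|+\delta|Z|\le(\phi+\delta)|\Gamma|$ cooperators.

In both cases, (5) shows that the group of any agent in $U$ contains at most
$$(\phi+2\delta)|\Gamma|<T|\Gamma|<T(|C|+1)$$
cooperators. All these groups fail, so $\mathrm{Succ}(y_{t+1})\le|C|/N\le\varepsilon$. This completes the proof of Theorem 3.4. ∎

## E UNCOMPUTABILITY AND HARDNESS

### E.1 Proof of Theorem 4.1

Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions. Call a bit sequence $(x_e)_{e\ge0}$ *safe* if $x_e\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined. Safe sequences exist, since each position excludes at most one value. None is computable, since a sequence computed by $\varphi_e$ violates the condition at position $e$.

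Consider a counter program that works in stages. At stage $n$ it reads and stores a bit $x_n$. It then simulates $\varphi_e(e)$ for $n$ steps for each $e\le n$, and halts if one of these computations returns $x_e$. The program runs forever exactly when the bits it reads form a safe sequence. Apply Proposition 3.3 and Theorem 3.4 to it.

Supplying a safe sequence in the rounds where the program reads gives an input on which the system never stops. Part 1 follows from Theorem 3.4(1).

For part 2, fix a computable predictor. Arithmetic and comparison of real algebraic numbers are computable, and the instance is rational. The whole play can therefore be computed from the predictor's random bits, and so can the bits that the program reads on input $(y_{t,\iota})$. Let $E$ be the event that the predictor answers in every round and the system never stops on this input. By Theorem 3.4(2), it suffices to show that $\mathbb P(E)=0$.

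Suppose that $\mathbb P(E)>0$. By the Lebesgue density theorem, there is a finite prefix of random bits conditional on which $E$ has probability greater than $2/3$. Given $e$, simulate the play on all finite extensions of this prefix in parallel. Stop when, for some bit $x$, the extensions found to yield $x_e=x$ have conditional probability greater than $1/3$, and output $x$.

The search terminates, because every random sequence in $E$ determines $x_e$ after finitely many bits, and one of the two values must have conditional probability greater than $1/3$. The set of extensions found meets $E$, because the complement of $E$ has conditional probability less than $1/3$. The output is thus the $e$-th bit of some safe sequence, so it differs from $\varphi_e(e)$ if the latter is defined. The outputs for $e=0,1,\dots$ form a computable safe sequence, which is a contradiction. ∎

### E.2 Proof of Theorem 4.2

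There is a fixed counter program, with no reading instructions, for which it is undecidable whether it halts when started with $n$ in its first counter and $0$ in the others (Minsky, 1967). Let $I_n$ be the instance obtained from Proposition 3.3 and Theorem 3.4. By Theorem 3.4(3), only one agent's initial trust depends on $n$.

Take $\hat y=\hat y^1$. If the program does not halt, Theorem 3.4(1) gives the first case. If it halts, the register system stops on every input, and Theorem 3.4(2) gives the second. Deciding between the cases would decide halting.

Finally, suppose that a computable function $F(n)$ bounded the last round of full success in the second case. We could then simulate the constant prediction up to round $F(n)+1$. All groups succeed in that round exactly when the program does not halt, which is again a contradiction. ∎

### E.3 Proof of Theorem 4.3

For part 1, fix a candidate sequence of actions $y_1,\dots,y_R$. By (2), each $w_{t,i}$ is then a polynomial with rational coefficients in the predictions. By (1), the predictions inducing this sequence are the solutions of a finite system of polynomial inequalities. Its feasibility is decidable, and a feasible system has a real algebraic solution (Tarski, 1951), which can be found by enumeration. Trying all $2^{NR}$ action sequences yields an optimum. For the discounted objective, optimize the first $R$ rounds in the same way. The remaining rounds have total weight $\gamma^R$, which can be made smaller than the prescribed error.

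For part 2, fix a deterministic polynomial-space Turing machine that decides a PSPACE-complete language. Given an input word, construct a counter program that writes the word into its counters and simulates the machine. The program halts if the machine rejects, and loops forever if it accepts.

We use the standard simulation, which stores the two halves of the tape as integers in a fixed base (Minsky, 1967). The program has polynomial size, starts with zero counters and reads no bits. During the simulation the counters have polynomially many digits, so each of the at most exponentially many machine steps takes at most exponentially many program steps. We can therefore compute an integer $t^*$, with polynomially many bits, such that the register system stops by round $t^*$ if the word is rejected.

Apply Theorem 3.4 with $\varepsilon/2$ in place of $\varepsilon$, which takes polynomial time, and set
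$$R=\lceil4t^*/\varepsilon\rceil,\qquad\gamma=1-\frac{\varepsilon}{4t^*}.$$
If the word is accepted, then $\mathrm{OPT}_R=\mathrm{OPT}_\gamma=1$. If it is rejected, then under any predictions $\mathrm{Succ}(y_t)\le\varepsilon/2$ for all $t>2t^*$. The first $2t^*$ rounds have weight $2t^*/R\le\varepsilon/2$ in the first objective, and $1-\gamma^{2t^*}\le\varepsilon/2$ in the second. Both optimal values are therefore at most $\varepsilon$. ∎
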